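# Learning Boolean Low-Degree Polynomials by Boolean Polynomials: A Degree Threshold under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $l_1$-polynomial regression method agnostically learns the Boolean functions of real degree $d$ on $n$ variables, under any distribution, in time $n^{O(d)}$. Its hypothesis is the sign of a polynomial, which as a Boolean function may have degree $n$. We ask what it costs to return a Boolean polynomial of low degree instead. Assuming the randomized Exponential Time Hypothesis (ETH), we show that proper learning takes time $n^{2^{\Theta(d)}}$. The lower bound holds without noise, and even if the hypothesis may have degree $Cd$ for any constant $C$.

We then locate the degree at which this cost disappears. Let $\theta\in[2,3]$ be the least exponent such that every Boolean function of degree $d$ has a decision tree of depth at most $d^\theta$. For $c\ge\theta$, a hypothesis of degree $d^c$ can be found in time $n^{\mathrm{poly}(d)}$ by fitting a tree. For every $1\le c<\theta$ we prove, under the same assumption, that time $n^{2^{d^{\Omega(1)}}}$ is necessary. The lower bounds concern distribution-free learners that take $d$ as input and reach error $1/\log n$. At error $1/n$ the latter bound extends to arbitrary hypotheses on at most $2^{d^c}$ variables.

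**1998 ACM Subject Classification** F.1.1 Models of Computation, I.2.6 Learning

**Keywords and phrases** Proper Learning, Agnostic Learning, Low-Degree Polynomials, Decision Trees

## 1 Introduction

The difficulty of a learning task depends both on the concepts and on the form in which the learner must answer. In the PAC model [28], a learner is *proper* if its hypothesis belongs to the concept class. Pitt and Valiant [24] showed that this requirement alone can make an easy class, such as 2-term DNF formulae, NP-hard to learn. Later work asked how far the hypothesis class can be enlarged before the hardness goes away; see for instance [1].

In the agnostic model [17] the labels are arbitrary, and the learner competes with the best concept. The standard algorithm there is the $l_1$-polynomial regression method of [15], which is improper. Ding [5] analyses it for the class $\mathcal H_{n,\mathcal S}$ of $\{0,1\}$-valued polynomials whose monomials come from a given family $\mathcal S$. The main example is the class of Boolean functions of real degree at most $d$, which we denote by $\mathcal B_{n,d}$. The method learns it to error $\mathrm{opt}+\epsilon$ in time $\mathrm{poly}(n^d,1/\epsilon)$ by fitting a real polynomial and applying a threshold. The fitted polynomial has low degree but need not be Boolean. After the threshold it is Boolean but need not have low degree.

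Two familiar subclasses of $\mathcal B_{n,d}$ are the functions of $d$ variables and the decision trees of depth $d$. Both can be learned properly in time $n^{O(d)}$, the trees by recursion over restrictions [8, 19]. Hardness results for juntas and trees, such as [4, 18], therefore cannot exceed $n^{O(d)}$ at depth $d$. To our knowledge, it has not been asked whether the whole class $\mathcal B_{n,d}$ can be learned properly in comparable time, and no lower bound above $n^{O(d)}$ was known.

### 1.1 Our Results

We show that insisting on a Boolean polynomial raises the exponent of $n$ from linear to exponential in $d$. All learners below work under arbitrary distributions and receive $d$ as input. Constants in $O(\cdot)$ do not depend on $d$.

▶ **Theorem 1.**

1. *$\mathcal B_{n,d}$ can be agnostically learned by $\mathcal B_{n,d}$ in time $\mathrm{poly}(n^{d4^d},1/\epsilon,\log(1/\delta))$.*
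2. *Assume randomized ETH. For every constant $C\ge1$ there is $\gamma>0$ such that no algorithm with running time $n^{O(2^{\gamma d})}$ PAC learns $\mathcal B_{n,d}$ by $\mathcal B_{n,Cd}$ to error $1/\log n$.*

Next we determine how much extra degree removes this cost. Let $\mathrm{dt}(f)$ denote decision tree depth, and define
$$\theta=\sup\Big\{\frac{\log \mathrm{dt}(f)}{\log\deg(f)}\ :\ f\text{ Boolean},\ \deg(f)\ge2\Big\}.$$
It is known that $2\le\theta\le3$ (see Section 2.1). Whatever its value, it is the threshold for learning.

▶ **Theorem 2.** *Let $c\ge1$ be rational.*

1. *If $c\ge\theta$, then $\mathcal B_{n,d}$ can be agnostically learned by $\mathcal B_{n,d^c}$ in time $\mathrm{poly}(n^{d^c},1/\epsilon,\log(1/\delta))$.*
2. *Assume randomized ETH. If $c<\theta$ and $0<\gamma<\frac{\theta-c}{\theta-1}$, then no algorithm with running time $n^{O(2^{d^\gamma})}$ PAC learns $\mathcal B_{n,d}$ by $\mathcal B_{n,d^c}$ to error $1/\log n$.*

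In particular, part 2 applies whenever $c<2$ and $0<\gamma<2-c$.

The upper bounds are standard, and our contribution is the lower bounds. At error $1/n$, both lower bounds hold for *arbitrary* hypotheses on at most $4^{Cd}$, respectively $4^{d^c}$, variables (Proposition 18). The hard instances have $d=(\log\log n)^{\Theta(1)}$. We do not know whether the bounds persist at constant error.

**Our Techniques.** A Boolean function of degree $d'$ depends on at most $4^{d'}$ variables [22]. So it suffices to turn a 3-CNF formula $\varphi$ into examples with two properties. If $\varphi$ is satisfiable, they agree with a Boolean function of low degree. If $\varphi$ is far from satisfiable, every function that agrees with them has very many variables.

Fix a Boolean function $h$ on $T$ inputs whose depth is much larger than its degree. Each input of $h$ is read, through an address of $\log k$ bits, from one of $k$ hidden variables. The resulting target has degree about $\deg(h)\log k$. The learner's variables stand for solutions to small random parts of $\varphi$, and the hidden ones are the restrictions of one satisfying assignment.

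A decision tree needs no global assignment. It can choose each local solution to suit the addresses it has already read, at the price of about $k^{\mathrm{dt}(h)}$ variables. We prove that $k^{\Omega(\mathrm{dt}(h))}$ variables are unavoidable when $\varphi$ is far from satisfiable. There are two steps.

First, our examples simulate an adversary for $h$. The inputs of $h$ are fixed one at a time, and each move is a random function of the data shared by the local solutions whose inputs are still free. The variables of a consistent hypothesis must withstand $\mathrm{dt}(h)-1$ moves.

Second, each move multiplies the required number of variables by $k^{\Omega(1)}$. Otherwise we find a family of agreeing local solutions on which a random walk mixes quickly and forgets the addresses. Such a family stays connected under percolation, which lets us glue its members into a nearly satisfying assignment.

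Several ingredients come from earlier work. Solutions to random parts of a formula are used in [7], and agreement between lists of solutions is studied in [3, 12]. Our examples resemble an iterated form of Feige's partition systems [9]. We use spread families as in [2], a peeling step similar to the density-restoring partition of [11], and expander decomposition [16]. Connectivity of expanders after sampling colours is studied in [14, 27]. The versions we need are proved below.

### 1.2 Organization

Section 2 fixes notation and states the known results that we use. Section 3 gives the upper bounds. Section 4 proves a counting result for local solutions, and Section 5 derives the lower bounds from it.

## 2 Preliminaries

### 2.1 Basic Notions

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. The degree of $f:\{0,1\}^n\to\{0,1\}$ is that of its multilinear real polynomial. An *$L$-junta* is a Boolean function that depends on at most $L$ variables. For a partial assignment $\rho$, we write $|\rho|$ for the number of variables it fixes and $f|_\rho$ for the restricted function. A *$p$-random* subset contains each element independently with probability $p$.

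▶ **Theorem 3.** *The following hold for Boolean functions.*

1. *([22]) A function of degree $d$ is a $d2^{d-1}$-junta, and hence a $4^d$-junta.*
2. *([20]) $\mathrm{dt}(f)\le2\deg(f)^3$.*
3. *([10]) There are functions of arbitrarily large degree with $\mathrm{dt}(f)\ge\deg(f)^{2-o(1)}$.*
4. *([21, 26]) For nonconstant functions, $\deg$ and $\mathrm{dt}$ are multiplicative under composition on disjoint sets of variables.*

Item 3 gives $\theta\ge2$. Item 2, applied to the iterates of a function, gives $\theta\le3$.

We also use Cheeger's inequality [25] in the following form. Let $P$ be a symmetric stochastic matrix indexed by $E$. If $\sum_{e\in U,e'\notin U}P(e,e')\ge\phi|U|$ whenever $|U|\le|E|/2$, then the second largest eigenvalue of $P$ is at most $1-\phi^2/2$.

### 2.2 Learning with Restricted Hypotheses

For a distribution $D$ on $\{0,1\}^n\times\{0,1\}$, put $\mathrm{er}_D(g)=\Pr_{(x,b)\leftarrow D}[g(x)\ne b]$ and $\mathrm{opt}=\min_{f\in\mathcal B_{n,d}}\mathrm{er}_D(f)$.

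▶ **Definition 4.** An algorithm *agnostically learns $\mathcal B_{n,d}$ by a class $\mathcal G$* if, given $n,d,\epsilon,\delta$ and independent examples from any $D$, it outputs with probability at least $1-\delta$ some $g\in\mathcal G$ with $\mathrm{er}_D(g)\le\mathrm{opt}+\epsilon$. It *PAC learns $\mathcal B_{n,d}$ by $\mathcal G$ to error $\epsilon$* if it does so for this $\epsilon$, for $\delta=1/3$, and for all $D$ with $\mathrm{opt}=0$.

A polynomial is output as a list of monomials and coefficients. An $L$-junta may have any representation that names its at most $L$ variables.

### 2.3 The Hardness Assumption

Randomized ETH states that, for some $\epsilon_0>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{\epsilon_0N})$.

A *$\Delta$-bounded formula* is a CNF formula in which every clause has three distinct variables, and every variable occurs in at least one and at most $\Delta$ clauses. It is *$\eta$-far* if every assignment violates at least an $\eta$ fraction of the clauses. The next statement is the usual combination of the sparsification lemma, Dinur's quasi-linear PCP, and occurrence reduction.

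▶ **Theorem 5.** *([6, 13, 23]) Assume randomized ETH. There are constants $\eta>0$, $\Delta$ and $K_0$ such that no bounded-error algorithm with running time $2^{N/(\log N)^{K_0}}$ distinguishes satisfiable $\Delta$-bounded formulae on $N$ variables from $\eta$-far ones.*

## 3 Learning by Boolean Polynomials

We record the two algorithms against which the lower bounds are measured.

▶ **Proposition 6.** *Part 1 of Theorem 1 and part 1 of Theorem 2 hold.*

**Proof.** Let $\mathcal G\supseteq\mathcal B_{n,d}$ be a finite class. By Hoeffding's inequality, it suffices to minimize the empirical error over $\mathcal G$ on $O(\epsilon^{-2}\log(|\mathcal G|/\delta))$ examples.

A function in $\mathcal B_{n,d}$ has integer coefficients, so its Fourier coefficients are multiples of $2^{-d}$. By Parseval's identity they lie in $[-1,1]$, and at most $4^d$ of them are nonzero. We enumerate the $n^{O(d4^d)}$ degree-$d$ polynomials $g$ of this form and keep those with $g^2=g$ on the cube, which is checked by expanding. This lists $\mathcal B_{n,d}$ and proves the first statement.

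For the second, let $\mathcal G$ consist of the trees of depth at most $q=\lfloor d^c\rfloor$. Since $c\ge\theta$, we have $\mathcal B_{n,d}\subseteq\mathcal G\subseteq\mathcal B_{n,q}$. Also $\log|\mathcal G|=O(2^q\log n)$.

Following [8, 19], we compute for each $\rho$ with $|\rho|\le q$ a best tree of depth at most $q-|\rho|$ for the examples consistent with $\rho$. Such a tree is a constant, or a query followed by best trees for two extensions of $\rho$. There are at most $(2n+1)^q$ subproblems, and the final tree expands into at most $4^q$ monomials. ◀

## 4 On Local Solutions of a Formula

This section contains the combinatorial part of the lower bounds. Section 4.1 states the goal. Section 4.2 shows that certain families of local solutions can be glued together. Section 4.3 turns the absence of such families into a counting bound.

### 4.1 Goal and Notations

Let $\varphi$ be a $\Delta$-bounded formula on $N$ variables. Let $T\ge2$ be an integer and $\lambda$ a positive multiple of 24. Set
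$$k=2^\lambda,\qquad p=k^{-1/24},\qquad \kappa=k^{1/4},\qquad \mu=4\lambda T .$$
We assume throughout that
$$k\ge k_0,\qquad \mu\le k^{1/200},\qquad N\ge2^{2\mu},\tag{1}$$
where $k_0$ is a large constant depending only on $\eta$ and $\Delta$.

A *colour* is an element of $[T]\times[k]$. A *context* is a tuple $a\in[k]^T$, which we identify with the set of colours $\{(j,a_j):j\in[T]\}$. For nonempty $J\subseteq[T]$, the set $a_J=\{(j,a_j):j\in J\}$ is a *partial context*.

For each variable $v$ of $\varphi$, choose independently a $p$-random set $R_v$ of colours. For a set $A$ of colours, let
$$V_A=\{v: A\subseteq R_v\}.$$
We write $V_\chi$ for $V_{\{\chi\}}$. Note that $V_A$ grows as colours are removed from $A$.

A *local solution* is a pair $\ell=(\chi,\sigma)$, where $\chi$ is a colour and $\sigma\in\{0,1\}^{V_\chi}$ satisfies every clause whose variables all lie in $V_\chi$. A *position* is a pair $(A,u)$, where $A$ is a partial context and $u\in\{0,1\}^{V_A}$. The local solution $(\chi,\sigma)$ *fits* $(A,u)$ if $\chi\in A$ and $\sigma$ extends $u$.

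▶ **Definition 7.** Fix a set $\Lambda$ of local solutions. A position is *$0$-robust* if some member of $\Lambda$ fits it. A position $(A,u)$ is *$(r+1)$-robust* if $|A|\ge2$ and, for every $\chi\in A$, there is an $r$-robust position $(A\setminus\{\chi\},u')$ in which $u'$ extends $u$.

A local solution that fits such a position $(A\setminus\{\chi\},u')$ also fits $(A,u)$. Hence every robust position is $0$-robust. Our goal is the following.

▶ **Proposition 8.** *Let $\varphi$ be $\eta$-far and let $1\le t\le T$. With probability at least $0.99$ over the sets $R_v$, the following holds. For every set $\Lambda$ of at most $k^{t/2}$ local solutions, there is a context $a$ such that no position $(a,u)$ is $t$-robust.*

### 4.2 Finding a Global Assignment

We first describe patterns of agreement without reference to $\varphi$.

▶ **Definition 9.** A *system* has a nonempty set $E$ of at most $2^\mu/T$ *cells*. Each cell $e$ has a set $A_e$ of at most $T$ colours, and $T$ *slots*. Each slot holds a *node*, and a node may occupy many slots. Each node $y$ has a set $F_y$ of colours. For every cell $e$ we require
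$$F_y\subseteq A_e\ \text{ for all nodes } y \text{ of } e,\qquad \bigcap_{y\text{ a node of }e}F_y=\emptyset.\tag{2}$$

A system has a natural random walk on its cells. From a cell, choose a uniform slot and let $y$ be its node. Then choose a uniform slot among all those holding $y$, and move to its cell. If $y$ occupies $m_{e,y}$ slots of $e$ and $m_y$ slots in total, the transition matrix is
$$P(e,e')=\frac1T\sum_y\frac{m_{e,y}\,m_{e',y}}{m_y}.$$
It is symmetric and positive semidefinite. We consider three properties of a system.

- It is *spread* if, for every node $y$ and every set $B$ of colours disjoint from $F_y$, at most a $\kappa^{-|B|}$ fraction of the slots holding $y$ lie in cells $e$ with $B\subseteq A_e$.
- It is *expanding* if $\sum_{e\in U,e'\notin U}P(e,e')\ge|U|/\mu^2$ whenever $|U|\le|E|/2$.
- It is *realized* if each node $y$ can be given a local solution $\ell_y$, and each cell $e$ a position $(A_e,u_e)$, so that $\ell_y$ fits $(A_e,u_e)$ whenever $y$ is a node of $e$.

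Only the last property depends on $\varphi$ and the sets $R_v$. We will show that, with high probability, no system has all three when $\varphi$ is $\eta$-far. We begin with a second moment estimate.

▶ **Claim 10.** *Let $X$ be a random set of at most $r$ colours with $\Pr[B\subseteq X]\le\beta^{|B|}$ for all $B$, and let $X'$ be an independent copy. For a $q$-random set $R$, put $Z(R)=\mathbf E_X[q^{-|X|}\mathbf 1(X\subseteq R)]$. Then $\mathbf E Z=1$ and*
$$\mathbf EZ^2=\mathbf E\,q^{-|X\cap X'|}\le e^{r\beta/q}.$$

**Proof.** Both equalities follow by taking the expectation over $R$ first. For fixed $X'$,
$$\mathbf E_X\,q^{-|X\cap X'|}=\sum_{B\subseteq X'}(1/q-1)^{|B|}\Pr[B\subseteq X]\le(1+\beta/q)^r.\qquad◀$$

Set $s_0=2\mu^5$, $s=\mu s_0$ and $\beta=8\mu s/\kappa=16\mu^7/\kappa$. In an expanding system, Cheeger's inequality and positive semidefiniteness give $|P^i(e,e')-1/|E||\le e^{-i/(2\mu^4)}$. Since $|E|\le2^{\mu-1}$, it follows that
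$$\frac1{2|E|}\le P^i(e,e')\le\frac2{|E|}\qquad\text{for all } i\ge s_0.\tag{3}$$

▶ **Claim 11.** *In a spread and expanding system, each of the following random sets $X$ has at most $\mu^7$ elements and satisfies $\Pr[B\subseteq X]\le\beta^{|B|}$ for all $B$.*

1. *$X=A_e$ for a uniform cell $e$.*
2. *$X=(A_{e_0}\cup\dots\cup A_{e_s})\setminus(A_e\cup A_{e'})$, where $e,e'$ are fixed cells and $e_0,\dots,e_s$ is the walk from $e_0=e$ conditioned on $e_s=e'$.*

**Proof.** The sizes are at most $Ts\le\mu^7$. Let $b=|B|\ge1$.

Consider an unconditioned walk from any cell. Let $y_i$ be the node through which it passes from $e_{i-1}$ to $e_i$. Call the colours of $X_i=A_{e_i}\setminus F_{y_i}$ *fresh at time $i$*. Given the past and $y_i$, a fixed set $B'$ lies in $X_i$ with probability at most $\kappa^{-|B'|}$, because the system is spread. Summing over the $s^b$ ways of assigning a time to each colour of $B$ gives
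$$\Pr[B\subseteq X_1\cup\dots\cup X_s]\le(s/\kappa)^b.\tag{4}$$

For item 1 we may assume $b\le T$. Start the walk at a uniform cell, so that $e_s$ is uniform. Since $F_{y_i}\subseteq A_{e_{i-1}}$, a colour of $A_{e_s}$ that is never fresh lies in every $F_{y_i}$ and in $A_{e_0}$. By (2), at each step a given colour is missing from $F_{y_i}$ with conditional probability at least $1/T$. So such a colour exists with probability at most $Te^{-s/T}\le2^{-\mu}\le\kappa^{-T}$. Together with (4), this gives
$$\Pr[B\subseteq A_{e_s}]\le(s/\kappa)^b+\kappa^{-T}\le\beta^b.$$

For item 2 we may assume that $B$ is disjoint from $A_e\cup A_{e'}$. Say that a walk *sees* the colours of the cells it visits. A colour outside the starting cell is fresh when it is first seen. So by (4), a walk of length at most $s$ from $e$, or from $e'$, sees all of a set $B'\subseteq B$ with probability at most $(s/\kappa)^{|B'|}$.

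Let $\pi$ be the probability that the walk from $e$ sees all of $B$ and has $e_s=e'$. If $b\ge\mu$, then $2^b\ge|E|$, and so
$$\pi\le(s/\kappa)^b\le\frac1{|E|}(2s/\kappa)^b.$$

Suppose $b<\mu$. Divide the walk into $\mu$ blocks of $s_0$ steps, and mark one time at which each colour of $B$ is seen. Some block has no marked time in its interior. Thus $B$ splits into a set $B_1$ seen by the start of this block and a set $B_2$ seen from its end onwards.

Fix the block and the split. By (3), the transition across the block has probability at most $2/|E|$, whatever its endpoints. By the symmetry of $P$, the part after the block can be read backwards as a walk from $e'$. The contribution to $\pi$ is therefore at most $\frac2{|E|}(s/\kappa)^{|B_1|+|B_2|}$. There are $\mu2^b$ choices of block and split.

In both cases $\pi\le\frac{2\mu}{|E|}(2s/\kappa)^b$. Dividing by $P^s(e,e')\ge\frac1{2|E|}$ gives $\Pr[B\subseteq X]\le4\mu(2s/\kappa)^b\le\beta^b$. ◀

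Given a set $R$ of colours, call a cell *open* if $A_e\subseteq R$. Two open cells are adjacent if they share a node. Give each cell the weight
$$\omega_e(R)=p^{-|A_e|}\mathbf 1(A_e\subseteq R).$$
Let $G(R)$ be the connected component of open cells with the largest total weight. Ties are broken by a fixed numbering of the cells, and $G(R)=\emptyset$ if no cell is open.

▶ **Claim 12.** *In a spread and expanding system, independent $p$-random sets $R_1,R_2,R_3$ satisfy*
$$\Pr[G(R_1)\cap G(R_2)\cap G(R_3)=\emptyset]\le\eta/2.$$

**Proof.** Put
$$\xi=\exp(\mu^7\beta/p^3)-1=\exp(16\mu^{14}k^{-1/8})-1.$$
By (1), we can make $\xi$ as small as we wish by the choice of $k_0$. For either set of Claim 11 and $q\in\{p,p^3\}$, Claim 10 bounds the second moment by $1+\xi$.

Fix cells $e,e'$, and condition a $p$-random set $R$ on containing $A_e\cup A_{e'}$. The set $X$ of Claim 11(2) avoids these colours. If any set in its support lies in $R$, then $e$ and $e'$ are connected. So by Claim 10 and Chebyshev's inequality, they are disconnected with conditional probability at most $\xi$.

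Now let $e,e'$ be independent uniform cells. Put $Z=\mathbf E_e\,\omega_e(R)$ and $Z^*=\mathbf E_e[\omega_e(R)\mathbf 1(e\in G(R))]$. No component contributes more than $Z^*$ to $Z$, so
$$(Z-Z^*)^2\le Z(Z-Z^*)\le\mathbf E_{e,e'}\big[\omega_e(R)\,\omega_{e'}(R)\,\mathbf 1(e,e'\text{ are disconnected})\big].$$
The expectation of the right side over $R$ is at most $\xi\,\mathbf E_{e,e'}\,p^{-|A_e\cap A_{e'}|}\le\xi(1+\xi)\le2\xi$. Hence $\mathbf E[Z-Z^*]\le\sqrt{2\xi}$.

Finally let $Y=\mathbf E_e[\omega_e(R_1)\omega_e(R_2)\omega_e(R_3)]$. This is the variable of Claim 10 for the $p^3$-random set $R_1\cap R_2\cap R_3$, so $\Pr[Y<1/2]\le4\xi$.

Let $Y_i$ be the contribution to $Y$ of the cells outside $G(R_i)$. Each weight has mean 1, so independence gives $\mathbf EY_i=\mathbf E[Z-Z^*]$. If the three components have no common cell, then $Y\le Y_1+Y_2+Y_3$. By Markov's inequality, the probability of this event is at most $4\xi+6\sqrt{2\xi}\le\eta/2$. ◀

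▶ **Proposition 13.** *Let $\varphi$ be $\eta$-far. With probability at least $0.99$ over the sets $R_v$, no system is spread, expanding and realized.*

**Proof.** Let $m\ge N/3$ be the number of clauses. Fix a spread and expanding system. Call a clause on the variables $v_1,v_2,v_3$ *bad* if $G(R_{v_1})\cap G(R_{v_2})\cap G(R_{v_3})=\emptyset$.

By Claim 12, the expected number of bad clauses is at most $\eta m/2$. Changing one set $R_v$ changes this number by at most $\Delta$. By McDiarmid's inequality, it reaches $\eta m$ with probability at most $\exp(-\eta^2N/(18\Delta^2))$.

Up to renaming, a system is described by giving, for each of at most $2^\mu$ slots, a node in $[2^\mu]$ and two sets of at most $T$ colours. There are at most $(Tk+1)^T\le2^\mu$ such sets, and hence at most $2^{4\mu2^\mu}$ descriptions. Since $N\ge2^{2\mu}$ and $\mu$ is large, a union bound applies. With probability at least $0.99$, every spread and expanding system has fewer than $\eta m$ bad clauses.

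Assume this, and suppose that such a system is realized. For $e\in G(R_v)$ we have $v\in V_{A_e}$, so $u_e(v)$ is defined. Adjacent cells of $G(R_v)$ give the same value, because one local solution fits both. Let $\alpha(v)$ be the common value, chosen arbitrarily if $G(R_v)$ is empty.

If a clause is not bad, then $\alpha$ agrees on its three variables with a single $u_e$, and hence with a local solution defined on all three. So $\alpha$ satisfies the clause. Thus $\alpha$ violates fewer than $\eta m$ clauses, a contradiction. ◀

### 4.3 The Counting Result

In this subsection we assume the conclusion of Proposition 13. It implies that every cell has a node from which some further colours of that cell can be predicted.

▶ **Claim 14.** *In a realized system, each node $y$ can be given a family $\mathcal K_y$ of nonempty sets of colours, all disjoint from $F_y$, such that*

1. *$\sum_{B\in\mathcal K_y}\kappa^{-|B|}\le\mu^2$ for every $y$;*
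2. *every cell $e$ has a node $y$ for which some $B\in\mathcal K_y$ is contained in $A_e$.*

**Proof.** We work in phases. During a phase the remaining cells are divided into *parts*, no two of which share a node. Initially there is one part. Each nonempty part is itself a realized system, so it is not spread or not expanding. Accordingly, we apply one of two steps to it.

*Covering.* If a node $y$ and a set $B$ violate spreadness, then $B$ is nonempty. Add $B$ to $\mathcal K_y$. Remove the cells of the part that contain $y$ and have $B\subseteq A_e$. These cells now satisfy item 2.

*Splitting.* If a set $U$ violates expansion, let $m'_y$ and $m''_y$ count the slots of the part that hold $y$ inside and outside $U$. Then
$$\frac1{2T}\sum_y\min(m'_y,m''_y)\le\frac1T\sum_y\frac{m'_ym''_y}{m'_y+m''_y}<\frac{|U|}{\mu^2}.$$
For each node, *postpone* the cells that contain it on the side where it has fewer slots, breaking ties arbitrarily. This removes at most $2T|U|/\mu^2$ cells. What is left of the two sides shares no node, and forms two parts.

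Every step replaces a part by smaller ones, so eventually each cell is covered or postponed. Charge the cost of a splitting step equally to the cells of $U$. A cell is charged at most $\mu$ times, since its part at least halves each time. So the postponed cells form a fraction at most $2T/\mu\le1/2$ of those in the phase. They are the input to the next phase. After at most $\mu$ phases none remain, which proves item 2.

Within a phase, the number of remaining slots holding $y$ never increases, and they all lie in one part. A covering step for $(y,B)$ that lowers this number from $i$ to $i'$ satisfies
$$\kappa^{-|B|}<\frac{i-i'}{i}\le\frac1{i'+1}+\dots+\frac1i.$$
So one phase contributes at most $1+\ln2^\mu\le\mu$ to the sum in item 1. ◀

**Proof of Proposition 8.** Let $|\Lambda|\le k^{t/2}$. A $0$-robust position is determined by its partial context and a member of $\Lambda$ that fits it. So there are at most $(k+1)^Tk^{T/2}\le2^\mu/T$ such positions.

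For $r=0,\dots,t$ we construct a set $\mathcal N_r$ of pairs $(\ell,F)$, where $\ell\in\Lambda$ and $F$ is a set of at least $r$ colours. It will have two properties:

- (a) $\sum_{(\ell,F)\in\mathcal N_r}\kappa^{-|F|}\le|\Lambda|\mu^{2r}$.
- (b) For every $r$-robust position $(A,u)$, there is $(\ell,F)\in\mathcal N_r$ such that $\ell$ fits $(A,u)$ and $F\subseteq A$.

Take $\mathcal N_0=\{(\ell,\emptyset):\ell\in\Lambda\}$. Suppose $\mathcal N_r$ is given. If there is no $(r+1)$-robust position, take $\mathcal N_{r+1}=\emptyset$.

Otherwise, form a system whose cells are the $(r+1)$-robust positions $e=(A,u)$, with $A_e=A$. For each $\chi\in A$, Definition 7 and (b) give a pair $(\ell,F)\in\mathcal N_r$ such that $\ell$ fits $(A,u)$ and $F\subseteq A\setminus\{\chi\}$. Put these pairs in the slots of $e$, repeating some if $|A|<T$, and set $F_{(\ell,F)}=F$. Each colour of $A$ is missing from one of these sets, so (2) holds. The system is realized by construction.

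Apply Claim 14 and define
$$\mathcal N_{r+1}=\{(\ell,F\cup B):\ (\ell,F)\text{ is a node},\ B\in\mathcal K_{(\ell,F)}\}.$$
Here $|F\cup B|=|F|+|B|\ge r+1$. Items 1 and 2 of the claim give (a) and (b).

A uniform context contains a given set $F$ with probability at most $k^{-|F|}$. By (a) and (b), the fraction of contexts that have a $t$-robust position is at most
$$\sum_{(\ell,F)\in\mathcal N_t}k^{-|F|}\le\Big(\frac\kappa k\Big)^t|\Lambda|\mu^{2t}\le\big(\mu^2k^{-1/4}\big)^t<1.\qquad◀$$

## 5 Hardness of Learning Boolean Polynomials

We now build examples on which every consistent hypothesis yields robust positions for all contexts. We then choose the parameters.

### 5.1 Generating the Examples

Keep the notation of Section 4.1 and fix the sets $R_v$. Let $h:\{0,1\}^T\to\{0,1\}$ have $\mathrm{dt}(h)=t+1\ge2$. An example has $T\lambda$ *address bits* encoding a context, one bit $x_\ell$ for each local solution $\ell$, and possibly some dummy bits that are always 0.

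Given a context $a$, a *state* is a pair $(\rho,u)$. Here $\rho$ is a partial assignment to the inputs of $h$ whose set $J$ of free inputs is nonempty, and $u\in\{0,1\}^{V_{a_J}}$. A *table* $\tau$ assigns to each state a move in $J\times\{0,1\}$.

---

**Algorithm 1:** The example-generator.

**Input:** $\varphi$, the sets $R_v$, and $h$.

**Output:** a labelled example $(x,b)$.

1. Choose a uniform context $a$, a uniform bit $b$, and a table $\tau$ with independent uniform entries. Write $a$ in the address bits.
2. Set $x_\ell=0$ for each $\ell$ whose colour is not in $a$.
3. For each $\ell=((i,a_i),\sigma)$, perform the following *run*, starting from the empty $\rho$.
   - Let $J$ be the set of free inputs, let $u$ be the restriction of $\sigma$ to $V_{a_J}$, and let $(j,z)=\tau(\rho,u)$.
   - Set $\rho(j)=z$, unless this makes $h|_\rho$ identically $1-b$. In that case set $\rho(j)=1-z$.
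   - If $j=i$, set $x_\ell=\rho(i)$ and end the run. Otherwise repeat.

**End Algorithm**

---

The restriction in step 3 is defined because $i\in J$ throughout the run. Table entries are drawn only when first needed. So, given the truth table of $h$ and the list of local solutions, an example of length $n$ takes time $\mathrm{poly}(n,N,2^T)$. Let $D$ denote the distribution of the output.

▶ **Claim 15.** *If $\varphi$ is satisfiable, then some Boolean function $f$ of degree at most $\deg(h)(\lambda+1)$ has $\mathrm{er}_D(f)=0$.*

**Proof.** Let $\alpha$ satisfy $\varphi$, and let $\ell(\chi)=(\chi,\alpha|_{V_\chi})$. Define
$$f=h(z_1,\dots,z_T),\qquad z_j=\sum_{i\in[k]}\mathbf 1(a_j=i)\,x_{\ell(j,i)} .$$
Each $z_j$ is Boolean on the whole cube and has degree at most $\lambda+1$. This gives the degree bound.

Fix $a,\tau,b$. Perform a run with $\alpha$ in place of $\sigma$, and continue until all inputs are fixed. At every step $h|_\rho$ still attains the value $b$, so the final $\rho$ has $h(\rho)=b$. The run of $\ell(j,a_j)$ is an initial segment of this run. Hence $z_j=\rho(j)$ for all $j$, and $f(x)=b$. ◀

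▶ **Claim 16.** *Let $g$ depend only on address bits, dummy bits, and the bits $x_\ell$ with $\ell\in\Lambda$. If $\mathrm{er}_D(g)=0$, then every context $a$ has a position $(a,u)$ that is $t$-robust for $\Lambda$.*

**Proof.** Suppose $a$ has no such position. We construct a table for which the runs of the members of $\Lambda$ do not depend on $b$.

For a state $(\rho,u)$ with free set $J$, put $r=t-|\rho|$. Call the state *safe* if $r\ge0$, the position $(a_J,u)$ is not $r$-robust, and $\mathrm{dt}(h|_\rho)\ge r+1$. All states with empty $\rho$ are safe.

At a safe state with $r\ge1$ we have $|J|\ge\mathrm{dt}(h|_\rho)\ge2$. By Definition 7, there is $j\in J$ such that no extension $u'$ of $u$ makes $(a_{J\setminus\{j\}},u')$ an $(r-1)$-robust position. For some bit $z$, fixing input $j$ to $z$ leaves a function of depth at least $r$, since otherwise $h|_\rho$ would have depth at most $r$. Set $\tau(\rho,u)=(j,z)$. Fill in the other entries arbitrarily.

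Consider the run of some $\ell\in\Lambda$ when it is at a safe state. Since $\ell$ fits $(a_J,u)$, this position is $0$-robust, and so $r\ge1$. The prescribed move leaves a nonconstant function, so it is carried out for both values of $b$. If the run continues, its next state is safe by the choice of $j$ and $z$. By induction, $x_\ell$ does not depend on $b$.

The two examples given by $(a,\tau,0)$ and $(a,\tau,1)$ have positive probability and opposite labels. They agree on all variables of $g$, so $\mathrm{er}_D(g)>0$. ◀

For a hypothesis of small depth, a single mistake implies many. Put
$$\epsilon(q)=\tfrac12k^{-T}(2T)^{-qT}.$$

▶ **Claim 17.** *If $\mathrm{dt}(g)\le q$ and $\mathrm{er}_D(g)>0$, then $\mathrm{er}_D(g)\ge\epsilon(q)$.*

**Proof.** Fix $a,\tau,b$ on which $g$ errs. A tree for $g$ reads at most $q$ bits of this example, and the runs producing them consult at most $qT$ table entries. Every example with the same $a$, the same $b$, and the same values in these entries reaches the same leaf, and is also misclassified. Each entry has at most $2T$ possible values. ◀

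### 5.2 The Hardness Result

▶ **Proposition 18.** *Let $d'=d'(d)\ge1$ and $w=w(d)\ge1$. Suppose that for every large $d$ one can compute, in time $2^{\mathrm{poly}(d)}$, a function $h$ on $T$ inputs and a multiple $\lambda$ of $24$ such that, with $t=\mathrm{dt}(h)-1$,*
$$\deg(h)(\lambda+1)\le d,\qquad4d'\le t\lambda,\qquad w\le2^{\lambda/48},\qquad T\le d^{O(1)},\qquad\lambda\ge d^{\Omega(1)}.\tag{5}$$
*Then, assuming randomized ETH, no algorithm with running time $n^{O(w)}$ PAC learns $\mathcal B_{n,d}$ in either of the following senses:*

1. *by $\mathcal B_{n,d'}$ to error $1/\log n$;*
2. *by $4^{d'}$-juntas to error $1/n$.*

**Proof.** Suppose there is such a learner. We use it to solve the problem of Theorem 5 for large $N$.

By (5), the quantities $T,\lambda,\mu,d'$ are bounded by fixed polynomials in $d$, while $k\ge2^{d^{\Omega(1)}}$. Choose a large constant $K$ and put $d=\lfloor(\log N)^{1/K}\rfloor$. Then, for large $N$, condition (1) holds, the truth table of $h$ can be computed in time $N$, and
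$$1/\epsilon(2d'^3)<\sqrt N,\qquad\log\big(1/\epsilon(4^{d'})\big)<\sqrt N.\tag{6}$$
Let $n=2^{\lceil3pN\rceil}$. By (1), $\log n\ge pN\ge\sqrt N$.

---

**Algorithm 2:** The distinguisher.

**Input:** a $\Delta$-bounded formula $\varphi$ on $N$ variables.

**Output:** accept or reject.

1. Sample the sets $R_v$. Reject if $|V_\chi|>2pN$ for some colour $\chi$.
2. List the local solutions, and pad the examples to length $n$ with dummy bits.
3. Run the learner on $(n,d)$, within its time bound, with examples from Algorithm 1. Reject if it returns no hypothesis.
4. Let $\Lambda$ be the set of local solutions whose bits are named in the hypothesis. Accept if $|\Lambda|\le k^{t/2}$ and every context has a $t$-robust position. Otherwise reject.

**End Algorithm**

---

The padding is possible because $T\lambda+Tk2^{2pN}\le n$. Step 4 takes time $\mathrm{poly}(N)$ once $\Lambda$ has been read, by applying Definition 7 to the at most $2^\mu$ positions that members of $\Lambda$ fit. The total time is
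$$n^{O(w)}=2^{O(pwN)}\le2^{O(2^{-\lambda/48}N)}.$$
Since $\lambda\ge(\log N)^{\Omega(1)}$, this is less than $2^{N/(\log N)^{K_0}}$.

If $\varphi$ is $\eta$-far, then by Proposition 8 the algorithm accepts with probability at most $0.01$, whatever the learner does.

Suppose $\varphi$ is satisfiable. By the Chernoff bound, step 1 rejects with probability at most $Tke^{-pN/3}\le0.01$. By Claim 15 and (5), $\mathrm{opt}=0$. So with probability at least $2/3$ the learner returns a hypothesis $g$ of the promised form and error.

In case 1, Theorem 3 gives $\mathrm{dt}(g)\le2d'^3$, and (6) gives $1/\log n<\epsilon(2d'^3)$. In case 2, $\mathrm{dt}(g)\le4^{d'}$, and (6) gives $1/n<\epsilon(4^{d'})$. In both cases Claim 17 yields $\mathrm{er}_D(g)=0$.

In both cases $g$ also names at most $4^{d'}\le k^{t/2}$ variables, by Theorem 3 and (5). By Claim 16, step 4 accepts. So the acceptance probability is at least $0.65$, which contradicts Theorem 5. ◀

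It remains to choose $h$. In both proofs below, $\lambda$ is the largest multiple of 24 with $\deg(h)(\lambda+1)\le d$.

**Proof of part 2 of Theorem 1.** By Theorem 3(3), there is a fixed function $h$ with $t=\mathrm{dt}(h)-1\ge8C\deg(h)$. For large $d$ we have $\lambda\ge d/(2\deg(h))$, and hence $t\lambda\ge4Cd$. So (5) holds with $d'=Cd$ and $w=2^{\gamma d}$, where $\gamma=1/(96\deg(h))$. Proposition 18 applies. ◀

**Proof of part 2 of Theorem 2.** By the definition of $\theta$, there are a function $h_0$ with $\theta_0=\log\mathrm{dt}(h_0)/\log\deg(h_0)>c$ and a rational $\gamma'$ such that
$$\gamma<\gamma'<\frac{\theta_0-c}{\theta_0-1}\le1.$$
Let $h$ be the largest iterate of $h_0$ whose degree is at most $d^{1-\gamma'}$. By Theorem 3(4),
$$\deg(h)=\Theta(d^{1-\gamma'}),\qquad t=\Theta(d^{(1-\gamma')\theta_0}),\qquad T=d^{O(1)},\qquad\lambda=\Theta(d^{\gamma'}).$$
Thus $t\lambda=\Theta(d^{\theta_0-\gamma'(\theta_0-1)})$, and this exponent exceeds $c$. Also $d^\gamma\le\lambda/48$ for large $d$. So (5) holds with $d'=d^c$ and $w=2^{d^\gamma}$, and Proposition 18 applies. ◀

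We remark that in the proof of Theorem 1 the function $h$ is fixed. Every monomial of the target then consists of address bits and at most $\deg(h)$ other variables. So the target lies in $\mathcal H_{n,\mathcal S}$ for an explicit family $\mathcal S$ of size at most $k^T(n+1)^{\deg(h)}=n^{O(1)}$. The regression algorithm of [5, 15] therefore learns these same instances in polynomial time, and their hardness comes entirely from the required form of the hypothesis.
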